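\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\setcitestyle{authoryear,round,semicolon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\sL}{\mathsf L}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
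\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Rearrangement and optimal derivators for linear Stieltjes
control systems with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how a prescribed Stieltjes mass should be distributed in time to control a
linear system with constant coefficients at least cost. The best order does not
depend on the system: the non-atomic mass comes first, and the atoms follow by
increasing size. A doubly stochastic operator, determined by the derivator alone,
transfers every control to the rearranged derivator with the same endpoint and without
increasing any convex integral cost of the control. For Kalman-controllable pairs,
optimal derivators exist for a class of concave monotone Gramian criteria that
includes the usual ones. Under regressivity and a nondegeneracy condition, all of them
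have this order, and if there are infinitely many atoms, the ratio of consecutive
masses converges. Infinitely many atoms are forced on an open set of fully actuated,
nearly conservative systems; in the conservative case the ratio is \((\sqrt3-1)/2\).
As the mass tends to zero, optimizing the derivator divides the worst-case energy of
continuous time by a factor that depends only on the controllability index \(\nu\).
For \(\nu\ge2\) this factor exceeds one and grows exponentially with \(\nu\), and every
limiting optimal profile has both atoms and a continuous phase. For \(\nu=2\) the
limiting profile splits the mass in the golden ratio.
\end{abstract}

\section{Introduction}

In the Stieltjes control system
\begin{equation}\label{eq:system}
 x'_g(t)=Ax(t)+Bu(t),\qquad \mu_g\text{-a.e. }t\in[t_0,t_1),
\end{equation}
time is measured by a nondecreasing left-continuous function \(g\), the derivator
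\citep{LopezRodriguez2015,FrigonPouso2017}. Along the non-atomic part of the associated
measure \(\mu_g\), the state follows an ordinary differential equation. At an atom of
mass \(\delta\), it moves from \(x\) to \(x+\delta(Ax+Bu)\). Throughout the paper,
\(A\in\R^{n\times n}\) and \(B\in\R^{n\times m}\) are constant.

\citet{Fernandez2026} studied how the derivator affects the controllability of
\eqref{eq:system}. If \(\mu_g\) consists of \(N\) atoms, the reachable subspace is the
range of \([B,AB,\ldots,A^{N-1}B]\), whatever their masses and locations. The control
energy does depend on the masses, and it may blow up when one of them vanishes. That
work leaves open two design questions: where the atoms should be placed, and how a
given total mass should be allocated.

Both questions concern an infinite-dimensional family of competitors. A derivator may
have a dense set of atoms interlaced with a singular-continuous part, and the Gramian
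depends nonlinearly on the measure, since each atom alters the propagation of all
earlier inputs. We solve the placement problem completely. For the allocation problem
we prove existence, describe the structure of the solutions, and estimate how much
energy they save.

\subsection{Main contributions and relation to the literature}

Our first result is a rearrangement theorem. Let \(g^*\) be the derivator that spends
the non-atomic mass of \(g\) first and then the atoms of \(g\) by increasing size.
Theorem~\ref{thm:rearrangement} provides a doubly stochastic operator \(T\), depending
only on \(g\), such that \(u\) under \(g\) and \(Tu\) under \(g^*\) give the same
terminal state for all \(A\), \(B\) and all initial states. Convex constraints on the
control values are therefore preserved, convex integral costs of the control do not
increase, and the Gramians satisfy
\[
 W_g\le W_{g^*}.
\]
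Neither regressivity nor controllability is needed. The derivators ordered in this way
are exactly those whose Gramians cannot be improved, at equal mass, for all systems at
once.

Our second result concerns allocation. For a Kalman-controllable pair we maximize a
concave monotone criterion, such as \(\lambda_{\min}(W_g)\), \(\log\det W_g\) or
\(-\tr W_g^{-1}\), over all derivators of a given mass. A maximizer exists. Suppose
that \(A\) is regressive for all competitors, and that either the criterion is strictly
monotone and \(A\ne0\), or \(\rank AB=n\). Then every maximizer is ordered as above and
has distinct atomic masses. If there are infinitely many, the ratio of consecutive
masses converges to a limit in \([0,1)\), which we identify
(Theorems~\ref{thm:existence} and~\ref{thm:accumulation}). Infinite accumulation is not
exceptional. On an open set of fully actuated, nearly conservative systems it occurs
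for every criterion and every maximizer (Theorem~\ref{thm:fuller}). For these systems,
no model with finitely many impulses attains the optimum.

Our third result compares the best derivator with ordinary time. Let the pair be Kalman
controllable with controllability index \(\nu\ge2\). Let \(E^{\mathrm c}(M)\) be the
classical worst-case energy at horizon \(M\), and let \(E^*(M)\) be the least
worst-case energy among derivators of mass \(M\). We prove that
\[
 \lim_{M\to0}\frac{E^{\mathrm c}(M)}{E^*(M)}=\Gamma_\nu>1,
 \qquad
 \frac{64}{e^4}\le\lim_{\nu\to\infty}\Gamma_\nu^{1/\nu}\le\frac{16}{e^2},
\]
where \(\Gamma_\nu\) depends only on \(\nu\). Since \(64/e^4>1.17\), the choice of
derivator lowers the sharp fast-control constant of \citet{Seidman1988} by a factor
exponential in the index. Every limiting optimal profile contains both atoms and a
continuous phase. For \(\nu=2\) it has one terminal atom, which carries the fraction
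\((\sqrt5-1)/2\) of the mass.

Section~\ref{sec:prelim} sets up the notation, and Section~\ref{sec:related} discusses
neighbouring problems and the origin of some of our tools. The three results are proved
in Sections~\ref{sec:rearrangement}, \ref{sec:allocation} and~\ref{sec:fast}, the last
of which ends with an example. Section~\ref{sec:conclusions} records what remains open.

\section{Preliminaries}\label{sec:prelim}

Symmetric matrices are ordered as quadratic forms and carry the inner product
\(\ip{Q}{X}=\tr(QX)\). We write \(a_j\asymp b_j\) if \(a_j/b_j\) lies between two
positive constants for all large \(j\).

\subsection{Endpoint map and Gramian}

The measure \(\mu_g\) is defined by \(\mu_g([a,b))=g(b)-g(a)\) and is always restricted
to \([t_0,t_1)\). Its non-atomic part is \(\mu_g^{\mathrm c}\), and
\(\Delta g(\tau)=\mu_g(\{\tau\})\). The \emph{mass} of \(g\) is
\(M=\mu_g([t_0,t_1))\), assumed positive, and \(L^p_g=L^p(\mu_g)\).

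For \(u\in L^1_g\), the solution of
\(x(t)=x_0+\int_{[t_0,t)}(Ax+Bu)\,d\mu_g\) satisfies
\begin{equation}\label{eq:endpoint}
 x(t_1)=\Phi_g(A)x_0+\int_{[t_0,t_1)}h_g(s;A)Bu(s)\,d\mu_g(s),
\end{equation}
with the entire functions
\begin{align*}
 \Phi_g(z)&=e^{z\mu_g^{\mathrm c}([t_0,t_1))}
   \prod_{t_0\le\tau<t_1}\bigl(1+z\Delta g(\tau)\bigr),\\
 h_g(s;z)&=e^{z\mu_g^{\mathrm c}([s,t_1))}
   \prod_{s<\tau<t_1}\bigl(1+z\Delta g(\tau)\bigr).
\end{align*}
This holds for every \(A\); see \citet[Theorem~4.6 and Proposition~4.9]{Fernandez2026}.
The Gramian is
\[
 W_g=\int_{[t_0,t_1)}h_g(s;A)BB^\top h_g(s;A)^\top\,d\mu_g(s).
\]
If \(W_g>0\), the least value of \(\norm{u}_{L_g^2}^2\) needed to reach \(x_1\) from the
origin is \(x_1^\top W_g^{-1}x_1\). The worst-case energy over unit targets is thus
\(1/\lambda_{\min}(W_g)\). The pair \((A,B)\) is Kalman controllable if
\([B,AB,\ldots,A^{\nu-1}B]\) has rank \(n\) for some \(\nu\), and the least such \(\nu\)
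is its controllability index.

\subsection{The mass coordinate}

We replace an instant \(s\) by the mass \(\varrho(s)=\mu_g((s,t_1))\) that remains after
it. To an atom \(\tau\) we attach the interval
\((\varrho(\tau),\varrho(\tau)+\Delta g(\tau))\), called its \emph{gap}. The gaps are
disjoint open subintervals of \((0,M)\), and their family is the \emph{pattern} of \(g\).

The quantile map \(s(r)=\sup\{s:\mu_g([s,t_1))>r\}\) sends Lebesgue measure on \((0,M)\)
to \(\mu_g\). It equals \(\tau\) on the gap of \(\tau\), and \(\varrho(s(r))=r\) almost
everywhere outside the gaps. Composition with this map identifies \(L^p_g\) with the
functions in \(L^p(0,M)\) that are constant on each gap. Under this identification,
\begin{equation}\label{eq:kernel}
 h_g(r;z)=e^{z\abs{(0,r)\setminus\bigcup J}}\prod_{J\subset(0,r)}\bigl(1+z\abs{J}\bigr),
\end{equation}
where \(J\) runs over the gaps and \(\abs{\cdot}\) is Lebesgue measure. The endpoint map
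therefore depends only on the pattern. Note that \(r=0\) corresponds to the terminal
time.

A \emph{list} of mass \(M\) is a sequence \(\bd=(\delta_j)\) of \(N\) positive numbers,
\(0\le N\le\infty\), with
\[
 c:=M-\sum_j\delta_j\ge0.
\]
It represents the pattern
\((0,\delta_1),(\delta_1,\delta_1+\delta_2),\ldots\), which is realized by a continuous
phase of mass \(c\) followed by atoms of masses \(\ldots,\delta_2,\delta_1\). Atoms are
thus numbered backwards from the terminal time. On the \(j\)-th gap the kernel is
\(\pi_{j-1}(z)\), where
\[
 \pi_j(z)=\prod_{i\le j}(1+\delta_iz),\qquad \pi_0=1.
\]

\begin{definition}\label{def:sorted}
A derivator is \emph{sorted} if its pattern is given by a nonincreasing list. We denote
by \(g^*\) a sorted derivator with the same mass and the same atomic masses as \(g\),
counted with multiplicity. We denote by \(g_*\) a derivator whose pattern is the image
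of that of \(g^*\) under \(r\mapsto M-r\).
\end{definition}

Let \(\Delta(r)\) be the length of the gap containing \(r\), and \(\Delta(r)=0\) outside
the gaps. The disorder of \(g\) is measured by
\[
 \cI(g)=\iint_{0<r<r'<M}\bigl(\Delta(r')-\Delta(r)\bigr)_+\,dr\,dr'.
\]
It vanishes exactly when \(\Delta\) is essentially nonincreasing, that is, when \(g\) is
sorted.

\begin{lemma}[Small gaps]\label{lem:small-gaps}
If two derivators \(g,\tilde g\) of mass \(M\) have the same gaps of length greater than
\(\varepsilon\), then
\[
 \norm{h_g(r;A)-h_{\tilde g}(r;A)}\le C\varepsilon,\qquad 0<r<M,
\]
where \(C\) depends only on \(M\) and \(\norm{A}\).
\end{lemma}

\begin{proof}
It suffices to treat the case in which \(\tilde g\) has only the large gaps. By
\eqref{eq:kernel}, \(h_{\tilde g}\) is then obtained from \(h_g\) by replacing
\(I+\abs{J}A\) with \(e^{\abs{J}A}\) for each small gap \(J\subset(0,r)\), and by
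inserting one factor \(e^{\vartheta A}\) with \(0\le\vartheta\le\varepsilon\). Changing
one factor at a time bounds the difference by
\[
 e^{M\norm{A}}\Bigl(\tfrac12\norm{A}^2\sum_{\abs{J}\le\varepsilon}\abs{J}^2
 +\varepsilon\norm{A}\Bigr),
\]
and the sum is at most \(M\varepsilon\).
\end{proof}

Let \(\cS_M\) be the set of nonincreasing lists of mass \(M\), padded with zeros and
endowed with coordinatewise convergence.

\begin{lemma}[Compactness]\label{lem:compact}
The space \(\cS_M\) is compact, the finite lists with \(c=0\) are dense in it, and the
Gramian is continuous on it.
\end{lemma}

\begin{proof}
By Fatou's lemma, \(\cS_M\) is closed in \([0,M]^{\mathbb N}\). For density, keep finitely
many leading entries and divide the remaining mass into many equal atoms. Finally, the
Gramian of the truncated list \((\delta_1,\ldots,\delta_K)\) of mass \(M\) is a
continuous function of \(\bd\). Since \(\delta_j\le M/j\), Lemma~\ref{lem:small-gaps}
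shows that these functions converge uniformly to the Gramian of \(\bd\) as
\(K\to\infty\).
\end{proof}

\section{Connections with related design problems}\label{sec:related}

\paragraph{Stieltjes systems.}
The energy results of \citet{Fernandez2026} concern a fixed finite number of atoms and
do not involve optimization. \citet{IlterDuruKoca2026} optimize a terminal distance for
affine Stieltjes dynamics over finitely many jump sizes of prescribed sum, under
constraints arising from a regularity condition. Their objective is a product of jump
factors and is insensitive to the order. Here the order matters because the control is
propagated only by the later factors.

\paragraph{Sampled-data systems.}
\citet{BiniButtazzo2014} optimize the sampling instants of a linear-quadratic
regulator. In that problem the plant evolves in continuous time and sampling restricts
the control, so it cannot improve on unrestricted continuous control. An atom of
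\(\mu_g\) changes the dynamics as well, and it can lower the cost.

\paragraph{Ordering of steps.}
The exchange step in Theorem~\ref{thm:rearrangement} rests on the identity
\(1+bz=\frac ba(1+az)+1-\frac ba\). The same identity underlies the ordered canonical
form of acyclic phase-type distributions due to \citet{Cumani1982}. Exchanges of
adjacent steps have also been used to order finite step-size schedules in stochastic
gradient methods, by \citet{CondatRichtarik2026} for a last-iterate bound and in
\citet{LongSteps} for the variance of a scalar quadratic mode. Our statement concerns
the whole endpoint map, for all systems at once and for arbitrary derivators.

\paragraph{Chattering.}
Optimal controls whose switching times accumulate geometrically were discovered by
\citet{Fuller1963}; see \citet{ZelikinBorisov1994} for the general theory.
Theorem~\ref{thm:fuller} exhibits an analogous effect in a problem with unconstrained
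controls, where the accumulating objects are the atoms of the time measure.

\paragraph{Fast controls.}
\citet{Seidman1988} found the exact leading term of the worst-case energy in ordinary
time as the horizon tends to zero. Second-order expansions and the optimization of the
actuator were studied by \citet{TrelatZuazua2026a,TrelatZuazua2026b}. The scaling
argument in Theorem~\ref{thm:fast} is an adaptation of Seidman's. What is new in
Section~\ref{sec:fast} is the extremal problem over derivators to which it leads.

\section{Rearrangement of derivators}\label{sec:rearrangement}

A linear operator between the \(L^1\) spaces of two measures of equal mass is
\emph{doubly stochastic} if it is positive, maps \(1\) to \(1\), and preserves integrals.
Such an operator is a contraction on every \(L^p\). It acts on vector-valued functions
componentwise. For a matrix \(Q\ge0\), put
\begin{equation}\label{eq:beta}
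 \beta(Q)=\inf_P\ip{Q}{PABB^\top A^\top P^\top}\ge0,
\end{equation}
where \(P\) ranges over the finite products \(\prod_i(I+a_iA)\) with \(a_i\ge0\) and
\(\sum_ia_i\le M\).

\begin{theorem}[Universal rearrangement]\label{thm:rearrangement}
Let \(g\) be a derivator of mass \(M\). There is a doubly stochastic operator
\(T:L^1_g\to L^1_{g^*}\), depending only on \(g\), with the following properties for all
dimensions and all constant \(A\), \(B\).
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every initial state and every \(u\in L^1_g\), the control \(Tu\) under \(g^*\)
produces the same terminal state as \(u\) under \(g\).
\item For every convex lower semicontinuous \(\Lambda:\R^m\to[0,\infty]\),
\[
 \int\Lambda(Tu)\,d\mu_{g^*}\le\int\Lambda(u)\,d\mu_g.
\]
In particular, if \(u\) takes its values in a closed convex set, so does \(Tu\).
\end{enumerate}
The same holds with \((g,g^*)\) replaced by \((g_*,g)\). Moreover,
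\(W_{g_*}\le W_g\le W_{g^*}\), and for every \(Q\ge0\),
\begin{equation}\label{eq:stability}
 \ip{Q}{W_{g^*}-W_g}\ge\beta(Q)\,\cI(g).
\end{equation}
\end{theorem}

\begin{proof}
We construct a doubly stochastic \(T\) such that, for scalar \(u\),
\begin{equation}\label{eq:intertwining}
 \int_0^Mh_{g^*}(r;z)\,Tu(r)\,dr=\int_0^Mh_g(r;z)\,u(r)\,dr,\qquad z\in\R.
\end{equation}

Suppose first that \(g\) is given by a finite list with \(c=0\). The right-hand side of
\eqref{eq:intertwining} is then \(\sum_j\delta_ju_j\pi_{j-1}(z)\). Assume that
\((\delta_j,\delta_{j+1})=(b,a)\) with \(b<a\). Exchange these two masses and set
\[
 v_j=\frac ba\,u_j+\Bigl(1-\frac ba\Bigr)u_{j+1},\qquad v_i=u_i\quad(i\ne j).
\]
The polynomials \(\pi_i\) with \(i\ne j\) are unchanged, and
\[
 av_j+b(1+az)v_{j+1}=bu_j+a(1+bz)u_{j+1}.
\]
Hence the sum is unchanged. The map \(u\mapsto v\) is positive and fixes constants, and
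the case \(z=0\) shows that it preserves integrals. With \(P=\pi_{j-1}(A)\) and
\(X=PBB^\top P^\top\), the Gramian increases by
\begin{multline*}
 aX+b(I+aA)X(I+aA)^\top-bX-a(I+bA)X(I+bA)^\top\\
 =ab(a-b)\,AXA^\top\ge0,
\end{multline*}
while \(\cI\) decreases by exactly \(ab(a-b)\). Finitely many exchanges of this kind lead
from \(g\) to \(g^*\), and finitely many lead from \(g_*\) to \(g\). Composing them proves
\eqref{eq:intertwining}, its analogue for \((g_*,g)\), and the Gramian inequalities in
this case.

Now let \(g\) be arbitrary. Keep its gaps of length greater than \(\varepsilon\), and cut
the rest of \((0,M)\) into finitely many intervals of length at most \(\varepsilon\).
Taking these as gaps too, we obtain a finite list \(g_\varepsilon\) with \(c=0\). In each
of the pairs
\[
 (g_\varepsilon,g),\qquad ((g_\varepsilon)^*,g^*),\qquad ((g_\varepsilon)_*,g_*),
\]
the two members have the same gaps of length greater than \(\varepsilon\). By
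Lemma~\ref{lem:small-gaps}, the kernels converge uniformly in \(r\) as
\(\varepsilon\to0\), and so the Gramians converge. The functions \(\Delta\) of
\(g_\varepsilon\) and \(g\) differ by at most \(\varepsilon\), so
\(\cI(g_\varepsilon)\to\cI(g)\). The Gramian inequalities follow.

Define \(T_\varepsilon\) on \(L^2(0,M)\) by averaging over the gaps of \(g_\varepsilon\)
and then applying the operator of the finite case. These operators are contractions, so
a sequence of them, with \(\varepsilon\to0\), converges in the weak operator topology.
The limit is positive, fixes constants and preserves integrals. It therefore extends to
a doubly stochastic operator on \(L^1(0,M)\). Since the kernels converge uniformly, it
satisfies \eqref{eq:intertwining}. We obtain \(T\) by composing it with averaging over
the gaps of \(g^*\). This does not affect \eqref{eq:intertwining}, because \(h_{g^*}\) is
constant on those gaps. The pair \((g_*,g)\) is treated in the same way.

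Both sides of \eqref{eq:intertwining} are entire in \(z\), so their Taylor coefficients
agree and \(z\) may be replaced by \(A\). Since \(\Phi_{g^*}=\Phi_g\), formula
\eqref{eq:endpoint} gives (i). For (ii), we may assume that \(\Lambda(u)\) is integrable.
Write \(\Lambda\) as the supremum of countably many affine functions \(\lambda_i\). Then
\(\lambda_i(Tu)=T(\lambda_i(u))\le T(\Lambda(u))\) almost everywhere. Taking the supremum
and integrating proves (ii). The assertion on convex sets is the case in which
\(\Lambda\) is zero on the set and infinite elsewhere.
\end{proof}

No further improvement is available without knowledge of the system.

\begin{corollary}[Maximal derivators]\label{cor:maximal}
A derivator \(g\) is sorted if and only if every derivator \(\tilde g\) of the same mass
that satisfies \(W_{\tilde g}\ge W_g\) for all pairs \((A,B)\) has the pattern of \(g\).
\end{corollary}

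\begin{proof}
If \(g\) is not sorted, take \(\tilde g=g^*\). Conversely, let \(g\) be sorted and
\(W_{\tilde g}\ge W_g\) for all pairs. Choose \(A=\operatorname{diag}(0,z)\), with
\(z\ne0\) real, and \(B=(1,1)^\top\). Both Gramians have upper left entry \(M\). Their
difference is positive semidefinite, so their off-diagonal entries agree. Formula
\eqref{eq:endpoint}, applied to the solution \(x\equiv1\) of \(x'_g=zx-z\), shows that
this entry is \(\int h_g\,d\mu_g=(\Phi_g(z)-1)/z\). Hence \(\Phi_{\tilde g}=\Phi_g\).

The zeros of this entire function determine the atomic masses with multiplicity. Thus
\(\tilde g^*\) has the pattern of \(g\), and \(W_{\tilde g}=W_{\tilde g^*}\) for all pairs.
For \(A=B=Q=1\) we have \(\beta(Q)=1\), so \eqref{eq:stability} gives
\(\cI(\tilde g)=0\).
\end{proof}

\section{Optimal allocation of the Stieltjes mass}\label{sec:allocation}

In this section \(M>0\) is fixed and \((A,B)\) is Kalman controllable.

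\begin{definition}\label{def:criterion}
A \emph{criterion} is a concave, nondecreasing, upper semicontinuous function \(F\) from
the symmetric matrices to \([-\infty,\infty)\) such that the set \(\{F>-\infty\}\) is
open and contains all positive definite matrices, and \(F(W+I)>F(W)\) on this set. It is
\emph{strict} if \(F(W+X)>F(W)\) there for all nonzero \(X\ge0\). A derivator is
\emph{optimal} if it maximizes \(F(W_g)\) among all derivators of mass \(M\).
\end{definition}

The functions \(\tr W\), \(\log\det W\) and \(-\tr W^{-1}\) are strict criteria, the last
two being set to \(-\infty\) outside the positive definite cone. The functions
\(\lambda_{\min}(W)\) and \(b^\top Wb\), \(b\ne0\), are criteria. Recall that \(Q\) is a
supergradient of \(F\) at \(W\) if \(F(W+X)\le F(W)+\ip{Q}{X}\) for all \(X\). Every
supergradient of a criterion is nonzero and positive semidefinite, and it is positive
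definite if the criterion is strict.

We shall refer to a regressivity condition and a nondegeneracy condition:
\begin{itemize}
\item[(R)] \(I+\delta A\) is invertible for all \(\delta\in[0,M]\);
\item[(N)] either \(F\) is strict and \(A\ne0\), or \(\rank AB=n\).
\end{itemize}
Condition (R) holds, for instance, if \(M\norm{A}<1\) or if \(A\) has no negative real
eigenvalue.

\subsection{Optimality conditions and existence}

Consider the commuting operators on symmetric matrices
\[
 \sL X=AX+XA^\top,\qquad \sC X=AXA^\top,\qquad \sD_\delta=1+\delta\sL+\delta^2\sC.
\]
Thus \(\sD_\delta X=(I+\delta A)X(I+\delta A)^\top\). Given a list, put
\[
 X_j=\pi_j(A)BB^\top\pi_j(A)^\top.
\]
Let \(\pi_\infty\) and \(X_\infty\) correspond to the product over all atoms, whether
finite or infinite, and set
\[
 Y=e^{c\sL}X_\infty,\qquad Z=\int_0^ce^{s\sL}X_\infty\,ds,\qquad \Psi=2\sC Z-\sL Y.
\]
The Gramian of the list is
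\begin{equation}\label{eq:list-gramian}
 W=\sum_j\delta_jX_{j-1}+Z.
\end{equation}
Let \(V_j\) be the derivative of this expression with respect to \(\delta_j\), where
\(c=M-\sum_i\delta_i\) varies accordingly.

\begin{lemma}[Variation of one mass]\label{lem:variation}
Under \textnormal{(R)},
\begin{equation}\label{eq:variation}
 \sD_{\delta_j}V_j=\delta_j\bigl(\Psi-\delta_j\sC Y\bigr)
 +\sum_{i>j}\delta_i(2\delta_j-\delta_i)\,\sC X_{i-1}.
\end{equation}
If \(N<\infty\) and \(c=0\), then \(V_N=X_{N-1}-X_N\).
\end{lemma}

\begin{proof}
Put \(W_{>j}=\sum_{i>j}\delta_iX_{i-1}+Z\). Each of its terms contains the factor
\(\sD_{\delta_j}\) once, and \(\partial Z/\partial c=Y\). Therefore
\begin{equation}\label{eq:raw-variation}
 V_j=X_{j-1}+\sD_{\delta_j}^{-1}(\sL+2\delta_j\sC)W_{>j}-Y,
\end{equation}
which gives the last assertion. Summing the identities
\(X_i-X_{i-1}=\delta_i\sL X_{i-1}+\delta_i^2\sC X_{i-1}\) over \(i>j\), and using
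\(\sL Z=Y-X_\infty\), we obtain
\[
 \sL W_{>j}=Y-X_j-\sum_{i>j}\delta_i^2\,\sC X_{i-1}.
\]
Apply \(\sD_{\delta_j}\) to \eqref{eq:raw-variation} and substitute this expression. The
terms \(X_j\) and \(Y\) cancel, and \eqref{eq:variation} remains.
\end{proof}

\begin{lemma}[Multiplier rule]\label{lem:multiplier}
Assume \textnormal{(R)}. Let \(F\) be a concave function, and suppose that a list
\(\bd\in\cS_M\) maximizes \(F(W_g)\) among derivators of mass \(M\). If \(F\) is finite
near the Gramian \(W\) of \(\bd\), then \(F\) has a supergradient \(Q\) at \(W\) such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \(\ip{Q}{V_j}\) is nonnegative and is the same for all atoms \(j\);
\item if \(N<\infty\) and \(c>0\), then \(\ip{Q}{V_j}=0\) for all \(j\le N\), and
\(\ip{Q}{\Psi}\le0\);
\item if \(N=\infty\), then \(\ip{Q}{V_j}=0\) for all \(j\), and \(\ip{Q}{\Psi}=0\).
\end{enumerate}
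\end{lemma}

\begin{proof}
Replace \(\delta_j\) by \(\delta_j+t\xi_j\), where \((\xi_j)\) is finitely supported and
\(\sum_j\xi_j\le0\) if \(c=0\). If \(N<\infty\) and \(c>0\), append also an entry
\(\delta_{N+1}=\sqrt{2\theta t}\) with \(\theta\ge0\). Otherwise put \(\theta=0\). For
small \(t>0\) the result is a list of mass \(M\), not necessarily sorted.

By \eqref{eq:variation}, the derivative of the Gramian with respect to the appended entry
is \(\delta_{N+1}(\Psi+o(1))\) as \(t\to0\). The perturbed Gramian is therefore
\(W+tV+o(t)\), where
\[
 V=\sum_j\xi_jV_j+\theta\Psi.
\]
These matrices \(V\) form a convex cone \(\mathcal V\). Since \(F\) is Lipschitz near
\(W\), its directional derivatives at \(W\) along \(\mathcal V\) are nonpositive. By
concavity, \(W\) maximizes \(F\) on \(W+\mathcal V\). A maximizer over a convex set that is
interior to the domain of \(F\) admits a supergradient normal to that set
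\citep[Theorem~27.4]{Rockafellar1970}. Thus some supergradient \(Q\) satisfies
\(\ip{Q}{V}\le0\) on \(\mathcal V\), which gives (i) and (ii).

If \(N=\infty\), then \eqref{eq:variation} and the inequality \(\delta_i\le\delta_j\) for
\(i>j\) show that \(V_j/\delta_j\to\Psi\). In particular \(V_j\to0\), so the common value
in (i) is zero. Dividing by \(\delta_j\) and passing to the limit gives (iii).
\end{proof}

\begin{theorem}[Existence and order of optimal derivators]\label{thm:existence}
For every criterion there is a sorted optimal derivator, and \(g^*\) is optimal whenever
\(g\) is. Under \textnormal{(R)} and \textnormal{(N)}, every optimal derivator is sorted
and its atomic masses are pairwise distinct.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rearrangement} gives \(F(W_g)\le F(W_{g^*})\), and by
Lemma~\ref{lem:compact} the maximum over \(\cS_M\) is attained. It is greater than
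\(-\infty\), because the Gramian of the list without atoms is positive definite.

Assume (R) and (N). We claim that \(\beta(Q)>0\) for every supergradient \(Q\). By (R),
\(\norm{(I+aA)^{-1}}\le1+Ca\) on \([0,M]\), so the products \(P\) in \eqref{eq:beta} have
uniformly bounded inverses. In the first case of (N), \(Q>0\) and \(AB\ne0\); indeed, a
controllable pair with \(AB=0\) has \(\rank B=n\) and hence \(A=0\). In the second case,
\(PABB^\top A^\top P^\top\) is uniformly positive definite and \(\tr Q>0\). This proves
the claim.

Let \(g\) be optimal, and let \(Q\) be given by Lemma~\ref{lem:multiplier} for \(g^*\). By
\eqref{eq:stability},
\[
 F(W_{g^*})=F(W_g)\le F(W_{g^*})-\beta(Q)\cI(g).
\]
Hence \(\cI(g)=0\), and \(g\) is sorted. If \(\delta_j=\delta_{j+1}=\delta>0\), subtracting
two instances of \eqref{eq:variation} gives \(V_j-V_{j+1}=\delta^2\sC X_{j-1}\). Then
\(\ip{Q}{V_j-V_{j+1}}\ge\delta^2\beta(Q)>0\), contrary to
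Lemma~\ref{lem:multiplier}(i).
\end{proof}

\subsection{Accumulation of atoms}

The gaps of a sorted derivator can accumulate at only one point, the junction with the
continuous phase. Optimality restricts the rate at which they do so.

\begin{theorem}[Accumulation laws]\label{thm:accumulation}
Assume \textnormal{(R)}, and assume that \(A\) is invertible or that \textnormal{(N)}
holds. Let \(\delta_1\ge\delta_2\ge\cdots\) be the atomic masses of an optimal derivator
with infinitely many atoms. Then one of the following alternatives holds:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \(\delta_j\asymp j^{-s}\) for some rational \(s>1\);
\item \(\log(1/\delta_j)\asymp j\);
\item \(\log(1/\delta_j)\asymp b^j\) for some integer \(b\ge2\).
\end{enumerate}
Under \textnormal{(N)}, alternative \textnormal{(i)} does not occur, and
\(\delta_{j+1}/\delta_j\) converges to the unique \(q\in[0,1)\) such that
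\begin{equation}\label{eq:ratio}
 \frac{q(2+q)}{1-q^2}=\kappa:=\frac{\ip{Q}{3\sC Y-\sL^2Y}}{\ip{Q}{\sC X_\infty}}-2,
\end{equation}
where \(Q\) is the multiplier of Lemma~\ref{lem:multiplier}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:existence}, we may assume that the derivator is sorted. Under either
hypothesis, \(QA\ne0\). Put \(R_j=\sum_{i\ge j}\delta_i\) and
\[
 f(\delta)=\ip{Q}{\sD_\delta^{-1}(\delta\sC Y-\Psi)}.
\]
The function \(f\) is rational and regular at the origin.
Lemma~\ref{lem:multiplier}(iii) and \eqref{eq:variation} give \(f(0)=0\) and
\begin{equation}\label{eq:balance}
 \delta_jf(\delta_j)=\sum_{i>j}\delta_i(2\delta_j-\delta_i)\,\alpha_{ij},
 \qquad
 \alpha_{ij}=\norm{Q^{1/2}A(I+\delta_jA)^{-1}\pi_{i-1}(A)B}_{\mathrm F}^2,
\end{equation}
where \(\norm{\cdot}_{\mathrm F}\) is the Frobenius norm.

Let \(\ell\ge0\) be the least integer with \(Q^{1/2}A^{\ell+1}\pi_\infty(A)B\ne0\). It
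exists because \(QA\ne0\), \(\pi_\infty(A)\) is invertible and the pair is controllable.
For large \(j\) and all \(i>j\),
\[
 (I+\delta_jA)^{-1}\pi_{i-1}(A)=\pi_\infty(A)\sum_{k\ge0}\sigma_k(-A)^k,
\]
where \(\sigma_k\) is the complete homogeneous symmetric function of degree \(k\) in
\(\delta_j,\delta_i,\delta_{i+1},\ldots\). These variables have sum \(\delta_j+R_i\), so
\[
 (\delta_j+R_i)^k/k!\le\sigma_k\le(\delta_j+R_i)^k.
\]
It follows that \(\alpha_{ij}\asymp(\delta_j+R_i)^{2\ell}\), uniformly in \(i>j\).
Furthermore, \(\delta_j\le2\delta_j-\delta_i\le2\delta_j\), and
\[
 \frac{R_{j+1}}2\Bigl(\frac{R_j}2\Bigr)^{2\ell}
 \le\int_0^{R_{j+1}}(\delta_j+x)^{2\ell}\,dx
 \le\sum_{i>j}\delta_i(\delta_j+R_i)^{2\ell}\le R_{j+1}R_j^{2\ell}.
\]
Thus \(f(\delta_j)\asymp R_{j+1}R_j^{2\ell}\). In particular, \(f\) is not identically
zero. If \(p\ge1\) is its order of vanishing at the origin, then
\begin{equation}\label{eq:law}
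 \delta_j^{\,p}\asymp R_{j+1}R_j^{2\ell}.
\end{equation}

Suppose that \(\theta:=(2\ell+1)/p>1\). Then \(\delta_j=O(R_j^\theta)=o(R_j)\), so
\(R_{j+1}/R_j\to1\) and \(R_j-R_{j+1}=\delta_j\asymp R_j^\theta\). Hence
\(R_{j+1}^{1-\theta}-R_j^{1-\theta}\asymp1\), which gives (i) with
\(s=\theta/(\theta-1)\).

Suppose instead that \(p\ge2\ell+1\). Since \(R_j\ge\delta_j\), \eqref{eq:law} gives
\(R_{j+1}=O(\delta_j)\). Hence \(R_j\asymp\delta_j\) and
\(\delta_{j+1}\asymp\delta_j^{\,p-2\ell}\). If \(p=2\ell+1\), the ratios \(R_{j+1}/R_j\)
stay in a compact subset of \((0,1)\), which gives (ii). Otherwise (iii) holds with
\(b=p-2\ell\).

Now assume (N). Then \(\alpha:=\ip{Q}{\sC X_\infty}\ge\beta(Q)>0\). So \(\ell=0\), which
excludes (i), and \(\alpha_{ij}\to\alpha\) as \(j\to\infty\), uniformly in \(i>j\). Since
\(\sL Z=Y-X_\infty\),
\[
 f'(0)=\ip{Q}{\sC Y+\sL\Psi}=\ip{Q}{3\sC Y-\sL^2Y}-2\alpha=\kappa\alpha.
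\]
Set
\[
 q_j=\frac{\delta_{j+1}}{\delta_j},\qquad
 x_j=\sum_{i>j}\frac{\delta_i}{\delta_j},\qquad
 y_j=\sum_{i>j}\frac{\delta_i^2}{\delta_j^2}.
\]
Dividing \eqref{eq:balance} by \(\delta_j^2\) gives \(2x_j-y_j\to\kappa\). As
\(0\le y_j\le x_j\), we have \(\kappa\ge0\), the sequence \((x_j)\) is bounded, and its limit
points lie in \([\kappa/2,\kappa]\). If \(\kappa=0\), then \(q_j\le x_j\to0\).

Let \(\kappa>0\). Eliminating \(q_j\) from \(x_j=q_j(1+x_{j+1})\) and
\(y_j=q_j^2(1+y_{j+1})\) yields
\[
 \phi(x_j)=\psi(x_{j+1})+o(1),\qquad
 \phi(x)=\frac{2x-\kappa}{x^2},\qquad \psi(x)=\frac{1+2x-\kappa}{(1+x)^2}.
\]
The derivatives of \(\phi\) and \(\psi\) have the sign of \(\kappa-x\), so both functions
increase on \([\kappa/2,\kappa]\). Consequently \(\limsup x_j\) and \(\liminf x_j\) both
solve \(\phi(x)=\psi(x)\). In the variable \(q=x/(1+x)\), this equation is
\eqref{eq:ratio}, whose left-hand side is strictly increasing on \([0,1)\). Hence \((x_j)\)
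converges, and \(q_j=x_j/(1+x_{j+1})\to q\).
\end{proof}

\subsection{A Fuller phenomenon for derivators}

\begin{theorem}[Infinitely many atoms are forced]\label{thm:fuller}
Let \(A_0\) be an invertible skew-symmetric matrix and let \(M>0\). There is
\(\varepsilon_0>0\) with the following property. Suppose that
\begin{equation}\label{eq:near-conservative}
 \varepsilon:=\norm{A-A_0}+\norm{BB^\top-I}\le\varepsilon_0,
 \qquad ABB^\top+BB^\top A^\top\ge0.
\end{equation}
Then, for every criterion, every optimal derivator is sorted and has infinitely many
atoms, and
\[
 \lim_{j\to\infty}\frac{\delta_{j+1}}{\delta_j}=\frac{\sqrt3-1}{2}+O(\varepsilon),
\]
with an implied constant depending only on \(A_0\) and \(M\). If \(\varepsilon=0\), every
optimal derivator is purely atomic.
\end{theorem}

\begin{proof}
For small \(\varepsilon_0\), the matrix \(A\) has no real eigenvalue and \(\rank AB=n\). So
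the pair is controllable, (R) and (N) hold, and optimal derivators are sorted. Take one of
them and rescale its multiplier so that \(\tr Q=1\).

Put \(\Omega=A_0A_0^\top>0\), and mark with a superscript \(0\) the matrices associated
with the same list and the pair \((A_0,I)\). Then
\(X_j^0=\prod_{i\le j}(I+\delta_i^2\Omega)\). For this pair, \(\sL\) annihilates every
function of \(\Omega\), and \(\sC\) multiplies it by \(\Omega\). Hence
\[
 Y^0=X_\infty^0,\qquad \Psi^0=2c\,\Omega X_\infty^0,\qquad
 \ip{Q}{\Omega X_j^0}\ge\lambda_{\min}(\Omega)\quad(0\le j\le\infty).
\]
The matrices \(X_j,Y,\Psi\) are bounded and differ from \(X_j^0,Y^0,\Psi^0\) by
\(O(\varepsilon)\), uniformly over lists of mass \(M\), as one sees by changing one factor
at a time. Likewise, \(\sD_\delta^{-1}\) is bounded and changes by \(O(\varepsilon)\),
uniformly in \(\delta\in[0,M]\).

Suppose that \(N<\infty\). If \(N=0\), then \(c=M\) and
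\(\ip{Q}{\Psi}\ge2M\lambda_{\min}(\Omega)-O(\varepsilon)>0\), contrary to
Lemma~\ref{lem:multiplier}(ii). So \(N\ge1\); write \(\delta=\delta_N\) and
\(P=\pi_{N-1}(A)\). If \(c=0\), Lemma~\ref{lem:variation} and
\eqref{eq:near-conservative} give
\[
 -V_N=\delta P\bigl(ABB^\top+BB^\top A^\top+\delta ABB^\top A^\top\bigr)P^\top>0,
\]
contrary to Lemma~\ref{lem:multiplier}(i). If \(c>0\), put \(U=V_N/\delta\). By
\eqref{eq:variation},
\[
 U=\sD_\delta^{-1}(\Psi-\delta\sC Y)=(2c-\delta)\,\Omega X_{N-1}^0+O(\varepsilon).
\]
Since \(\ip{Q}{U}=0\), we get \(2c-\delta=O(\varepsilon)\), and therefore
\(U=O(\varepsilon)\). From \(\Psi=\sD_\delta U+\delta\sC Y\) it follows that
\[
 \ip{Q}{\Psi}=\delta\ip{Q}{(\sL+\delta\sC)U+\sC Y}
 \ge\delta\bigl(\lambda_{\min}(\Omega)-O(\varepsilon)\bigr)>0,
\]
again contrary to Lemma~\ref{lem:multiplier}(ii).

Thus \(N=\infty\). In \eqref{eq:ratio} we have \(\kappa=1+O(\varepsilon)\), and for
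\(\kappa=1\) the equation reads \(2q^2+2q-1=0\). Finally, if \(\varepsilon=0\), then
\(0=\ip{Q}{\Psi}=2c\ip{Q}{\Omega X_\infty^0}\), so \(c=0\).
\end{proof}

\begin{remark}[Robustness and a single-input case]
The set of pairs satisfying \eqref{eq:near-conservative} has nonempty interior: it contains
a neighbourhood of \((A_0+aI,I)\) for small \(a>0\). Moreover, the trace of the Gramian of
\((A^\top,b)\) equals \(b^\top W_gb\), where \(W_g\) is the Gramian of \((A,I)\). The theorem
therefore also applies to the maximization of the trace for the oscillator
\(\ddot y+y=u\). For every mass, its optimal derivators are purely atomic, with limiting
ratio \((\sqrt3-1)/2\).
\end{remark}

\section{Optimal derivators for fast controls}\label{sec:fast}

\subsection{Reduction to a universal extremal problem}

For a derivator of mass one, write
\[
 h_g(r;z)=\sum_{i\ge0}e_i(r)z^i,\qquad 0\le e_i\le\frac1{i!},
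\]
and, for \(k\ge1\), define
\[
 d_k(g)=\operatorname{dist}_{L^2(0,1)}
 \bigl(e_k,\operatorname{span}\{e_0,\ldots,e_{k-1}\}\bigr),
 \qquad d_k^*=\sup_gd_k(g).
\]
Without atoms, \(e_i(r)=r^i/i!\), and the norm of the Legendre polynomials gives the value
\begin{equation}\label{eq:legendre}
 d_k^{\mathrm c}=\frac{k!}{(2k)!\sqrt{2k+1}}.
\end{equation}

Consider the chain of \(k+1\) integrators, in which \(A\) is the lower shift matrix and
\(B=(1,0,\ldots,0)^\top\). Then \(h_g(r;A)B=(e_0(r),\ldots,e_k(r))^\top\), so \(W_g\) is the
Gram matrix of \(e_0,\ldots,e_k\) and
\begin{equation}\label{eq:schur}
 d_k(g)^2=\inf\{a^\top W_ga:\ a=(a_0,\ldots,a_k),\ a_k=1\}.
\end{equation}
The right-hand side is concave, nondecreasing and upper semicontinuous in \(W_g\). By
Theorem~\ref{thm:rearrangement} and Lemma~\ref{lem:compact}, \(d_k^*\) is attained in
\(\cS_1\).

If a list has \(d_k>0\), then \(e_0,\ldots,e_k\) are linearly independent. Indeed, if
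\(c>0\), each \(e_i\) is a polynomial of exact degree \(i\) on the continuous phase. If
\(c=0\), there are at least \(k+1\) atoms, since otherwise \(e_k=0\), and the coefficient
matrix of \(\pi_0,\ldots,\pi_k\) is triangular and invertible. In particular, \(d_k\) is
continuous on \(\cS_1\) at such a list.

Let \(E^{\mathrm c}(M)\) be the value of \(1/\lambda_{\min}(W_g)\) for a derivator of mass
\(M\) without atoms, and let \(E^*(M)\) be its minimum over all derivators of mass \(M\).

\begin{theorem}[Universality of the small-mass limit]\label{thm:fast}
Let \((A,B)\) be Kalman controllable with controllability index \(\nu\ge2\). Then
\[
 \lim_{M\to0}\frac{E^{\mathrm c}(M)}{E^*(M)}
 =\Gamma_\nu:=\Bigl(\frac{d_{\nu-1}^*}{d_{\nu-1}^{\mathrm c}}\Bigr)^2.
\]
If \(\bd^M\in\cS_M\) attains \(E^*(M)\), every limit point of \(\bd^M/M\) in \(\cS_1\), as
\(M\to0\), maximizes \(d_{\nu-1}\).
\end{theorem}

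\begin{proof}
Put \(k=\nu-1\) and \(\mathcal N=\{y:B^\top(A^\top)^iy=0\text{ for }0\le i<k\}\). By the
definition of \(\nu\), \(\mathcal N\ne\{0\}\) and
\[
 \sigma:=\min\{\lVert B^\top(A^\top)^ky\rVert:y\in\mathcal N,\ \norm{y}=1\}>0.
\]
For \(\bd\in\cS_1\), let \(W\) be the Gramian of the list \(M\bd\) of mass \(M\), and set
\(\lambda(M,\bd)=M^{-2k-1}\lambda_{\min}(W)\). Rescaling the mass coordinate gives
\begin{equation}\label{eq:scaling}
 M^{-2k-1}y^\top Wy=\Bigl\lVert\sum_{i=0}^ke_iv_i+O(M)\Bigr\rVert_{L^2(0,1)}^2,
 \qquad v_i=M^{i-k}B^\top(A^\top)^iy,
\end{equation}
uniformly in \(\bd\) and in bounded \(y\).

We first show that
\begin{equation}\label{eq:limsup}
 \limsup_{M\to0,\ \bd'\to\bd}\lambda(M,\bd')\le\sigma^2d_k(\bd)^2.
\end{equation}
Let \(y_0\) attain \(\sigma\), let \(a\) attain the infimum in \eqref{eq:schur} for \(\bd\),
and take \(y=\sum_{i=0}^ka_i(MA^\top)^{k-i}y_0\). Then \(\norm{y}\to1\). Because
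\(y_0\in\mathcal N\), we have \(v_i=a_iB^\top(A^\top)^ky_0+O(M)\) for \(i\le k\). The Gram
matrix of \(e_0,\ldots,e_k\) is continuous on \(\cS_1\), so \eqref{eq:scaling} gives
\eqref{eq:limsup}.

Next fix \(\bd\) with \(d_k(\bd)>0\), and let \(y\) be a unit eigenvector for
\(\lambda_{\min}(W)\). By \eqref{eq:limsup}, \eqref{eq:scaling} and linear independence,
\(v_0,\ldots,v_k\) remain bounded as \(M\to0\). Every limit point of \(y\) therefore lies in
\(\mathcal N\), and \(\liminf\norm{v_k}\ge\sigma\). Applying the definition of \(d_k\) to
each component gives \(\lVert\sum_{i\le k}e_iv_i\rVert_{L^2}\ge d_k(\bd)\norm{v_k}\). Hence
\(\lambda(M,\bd)\to\sigma^2d_k(\bd)^2\).

Apply this limit to the list without atoms and to a maximizer of \(d_k\), and apply
\eqref{eq:limsup} along convergent subsequences of \(\bd^M/M\). Both assertions follow.
\end{proof}

\subsection{The optimal profile is mixed}

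\begin{theorem}[Atoms and a continuous phase are both needed]\label{thm:mixed}
For every \(k\ge1\), each maximizer of \(d_k\) has at least one atom and a nonzero
non-atomic part. In particular, \(\Gamma_\nu>1\) for all \(\nu\ge2\). For \(k=1\) the
maximizing pattern is unique. It consists of a continuous phase followed by one atom of
mass \(\varphi=(\sqrt5-1)/2\), and
\[
 \Gamma_2=\tfrac52(3-\sqrt5)=1.909\ldots
\]
\end{theorem}

\begin{proof}
Rearrangement preserves the atomic masses, so for the first assertion it suffices to
consider a maximizing list in \(\cS_1\). We use the integrator chain, which satisfies (R).
At the positive definite Gramian of this list, the function in \eqref{eq:schur} is
differentiable with gradient \(Q=aa^\top\), where \(a\) is the minimizer. So
Lemma~\ref{lem:multiplier} holds with this \(Q\). The residual \(p=\sum_ia_ie_i\) is nonzero
and orthogonal to \(e_0,\ldots,e_{k-1}\).

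Suppose that there are no atoms. Then \(p\) is a multiple of the Legendre polynomial of
degree \(k\) on \([0,1]\). Its zeros lie in \((0,1)\), and \(\int_0^1pp''\,dr=0\). Therefore
\[
 \ip{Q}{\Psi}=2\int_0^1p'(r)^2\,dr-2p(1)p'(1)=-2p(0)p'(0)>0,
\]
contrary to Lemma~\ref{lem:multiplier}(ii).

Suppose next that \(c=0\). We claim that a bounded nonzero sequence \((u_j)\) with
\(\sum_j\delta_ju_j\pi_{j-1}(z)=O(z^i)\) at the origin changes sign at least \(i\) times.
This is trivial for \(i=0\). For \(i\ge1\), put \(w_j=\sum_{l>j}\delta_lu_l\). Then
\(w_0=0\), and summation by parts gives
\[
 \sum_j\delta_ju_j\pi_{j-1}(z)=z\sum_j\delta_jw_j\pi_{j-1}(z).
\]
By induction, the nonzero sequence \((w_j)\) changes sign at least \(i-1\) times. It starts
at zero and ends at, or tends to, zero. Its differences \(-\delta_ju_j\) therefore change
sign at least \(i\) times, as claimed.

For \(j\ge0\), put \(p_j^{(i)}=a^\top A^i\pi_j(A)B\), so that
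\[
 p_j^{(i)}-p_{j-1}^{(i)}=\delta_jp_{j-1}^{(i+1)},\qquad p_j^{(k)}=1.
\]
The value of \(p\) on the \(j\)-th gap is \(p_{j-1}^{(0)}\). By the claim, \(p^{(0)}\) takes
\(k+1\) values of strictly alternating signs, the last at some index \(J<N\).

More generally, suppose that \(p^{(i)}\) takes \(k-i+1\) values of strictly alternating
signs, the last at an index \(j\). Then \(p^{(i)},\ldots,p^{(k)}\) are positive at all
indices from \(j\) on. This is clear for \(i=k\). For \(i<k\), the difference relation
produces \(k-i\) alternating values of \(p^{(i+1)}\), the last of which occurs before \(j\)
and has the sign of \(p_j^{(i)}\). By downward induction this sign is positive, and
\(p^{(i+1)},\ldots,p^{(k)}\) stay positive from there on. So \(p^{(i)}\) is positive and
increasing from \(j\) on.

Thus, from \(J\) on, \(p^{(0)}\) is positive and strictly increasing, and \(p^{(1)}\) is
positive and nondecreasing. If \(N<\infty\), Lemma~\ref{lem:variation} gives
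\[
 \ip{Q}{V_N}=\bigl(p_{N-1}^{(0)}\bigr)^2-\bigl(p_N^{(0)}\bigr)^2<0.
\]
If \(N=\infty\), then \(\ip{Q}{\Psi}=-2\lim_jp_j^{(0)}p_j^{(1)}<0\). Both conclusions
contradict Lemma~\ref{lem:multiplier}. Hence \(c>0\).

Finally let \(k=1\), and consider any pattern. The function \(e_1(r)\) equals the left
endpoint of the gap containing \(r\), and equals \(r\) outside the gaps. Since
\(0\le e_1(r)\le r\),
\[
 d_1(g)^2\le\int_0^1\Bigl(e_1(r)-\frac\varphi2\Bigr)^2dr
 \le\int_0^\varphi\frac{\varphi^2}4\,dr+\int_\varphi^1\Bigl(r-\frac\varphi2\Bigr)^2dr
 =\frac5{12}(1-\varphi).
\]
The second inequality is an equality exactly when \(e_1=0\) almost everywhere on
\((0,\varphi)\) and \(e_1(r)=r\) almost everywhere on \((\varphi,1)\), that is, when
\((0,\varphi)\) is the only gap. For this pattern the mean of \(e_1\) is
\((1-\varphi^2)/2=\varphi/2\), so the first inequality is an equality too. Since
\((d_1^{\mathrm c})^2=1/12\), we obtain \(\Gamma_2=5(1-\varphi)\).
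\end{proof}

\subsection{Exponential gain in the controllability index}

\begin{theorem}[Exponential energy saving]\label{thm:exponential}
The limit \(\gamma=\lim_{k\to\infty}k\,(d_k^*)^{1/k}\) exists, equals
\(\sup_{k\ge1}k\,(d_k^*)^{1/k}\), and satisfies \(2/e\le\gamma\le1\). Consequently,
\[
 \lim_{\nu\to\infty}\Gamma_\nu^{1/\nu}=\Bigl(\frac{4\gamma}e\Bigr)^2
 \in\Bigl[\frac{64}{e^4},\frac{16}{e^2}\Bigr]\subset(1.17,\,2.17).
\]
\end{theorem}

\begin{proof}
Take a list in \(\cS_1\) with \(d:=d_k(\bd)>0\), let \(p\) be its residual, and set
\[
 U(z)=\frac1d\int_0^1h_g(r;z)\,p(r)\,dr.
\]
Orthogonality, the bound \(\norm{p}_{L^1}\le\norm{p}_{L^2}=d\) and \eqref{eq:kernel} give,
for complex \(z\),
\begin{equation}\label{eq:majorant}
 U(z)=dz^k+O(z^{k+1}),\qquad
 \abs{U(z)}\le e^{c(\operatorname{Re}z)_+}\prod_j\max\{1,\abs{1+\delta_jz}\}.
\end{equation}

We begin with the upper bound. Let \(\omega(x)\) be the mean of
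\(\log\abs{1+x\zeta+\eta}\) over the torus \(\abs{\zeta}=\abs{\eta}=1\). Jensen's formula in
either variable gives
\[
 \omega(x)=\frac1{2\pi}\int_0^{2\pi}\log^+\abs{1+xe^{i\theta}}\,d\theta
 =\frac1{2\pi}\int_0^{2\pi}\log\max\{x,\abs{1+e^{i\theta}}\}\,d\theta.
\]
For \(x\ge2\), \(\omega(x)=\log x\le x/e\). On \((0,2)\), the derivative
\(\omega'(x)=\frac2{\pi x}\arcsin\frac x2\) is increasing, and \(\omega(0)=0\). Hence
\(\omega(x)\le\frac x2\log2\le x/e\) there as well. Jensen's inequality on the circle
\(\abs{z}=R\), together with \eqref{eq:majorant}, now yields
\[
 \log d+k\log R\le\frac{cR}\pi+\sum_j\omega(\delta_jR)\le\frac Re.
\]
The choice \(R=ek\) gives \(d\le k^{-k}\). Thus \(\gamma:=\sup_kk(d_k^*)^{1/k}\le1\).

We next show that the supremum is a limit. Suppose that the list is finite, with \(N\)
atoms and \(c=0\). Then \(U\) is a polynomial of degree less than \(N\). Write \(K\ge k\) as
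\(K=lk+s\) with \(0\le s<k\), and put
\[
 V(z)=U(z)^l\,(z/2)^s.
\]
Let \(\bd'\) be the nonincreasing list made of \(l\) copies of each \(\delta_j\) and \(s\)
entries equal to \(1\). It has mass \(L=l+s\), and we denote its polynomials by \(\pi'_j\).
Since \(\abs{z}/2\le\max\{1,\abs{1+z}\}\),
\begin{equation}\label{eq:product-majorant}
 \abs{V(z)}\le\prod_i\max\{1,\abs{1+\delta'_iz}\}.
\end{equation}
The degree of \(V\) is less than the number \(lN+s\) of entries of \(\bd'\). Hence
\(V=\sum_j\delta'_jv_j\pi'_{j-1}\) for some real numbers \(v_j\).

The circle \(\abs{1+\delta'_jz}=1\) encloses all zeros of \(\pi'_j\), because the list is
nonincreasing. The quotient \(\pi'_{i-1}/\pi'_j\) is a polynomial for \(i>j\), and it is
\(O(z^{-2})\) at infinity for \(i<j\). Therefore
\[
 v_j=\frac1{2\pi\mathrm i}\oint_{\abs{1+\delta'_jz}=1}\frac{V(z)}{\pi'_j(z)}\,dz.
\]
On this circle, \(\abs{1+\delta z}^2-1=\delta(\delta-\delta'_j)\abs{z}^2\) for every
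\(\delta>0\). The right-hand side of \eqref{eq:product-majorant} thus equals
\(\abs{\pi'_j(z)}\) there. The radius of the circle is \(1/\delta'_j\), so
\(\abs{v_j}\le1/\delta'_j\le1/\delta_N\).

For the list \(\bd'/L\) of mass one, the function \(v\) with values \(v_j\) on the gaps
satisfies
\[
 \int_0^1h(r;z)\,v(r)\,dr=L^{-1}V(z/L)=L^{-K-1}2^{-s}d^{\,l}z^K+O(z^{K+1}).
\]
It is orthogonal to \(e_0,\ldots,e_{K-1}\), and \(\norm{v}_{L^2}\le1/\delta_N\). By the
Cauchy--Schwarz inequality,
\[
 d_K^*\ge\delta_N\,L^{-K-1}2^{-s}d^{\,l}.
\]
As \(K\to\infty\), both \(l/K\) and \(L/K\) tend to \(1/k\). Hence
\(\liminf_KK(d_K^*)^{1/K}\ge k\,d^{1/k}\). By Lemma~\ref{lem:compact} and the continuity of
\(d_k\) at a maximizer, \(d\) can be taken arbitrarily close to \(d_k^*\). Taking the
supremum over \(k\) proves that the limit exists and equals \(\gamma\).

For the lower bound, take the list \(\delta_j=(2(K-j)+1)/K^2\), \(1\le j\le K\), which has
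mass one and \(c=0\). The values of \(e_0,\ldots,e_{K-1}\) on its gaps form a triangular
matrix with diagonal entries \(\delta_1\cdots\delta_{j-1}\). Their Gram determinant is
therefore \(\prod_j\delta_j^{2(K-j)+1}\). By Gram--Schmidt orthogonalization it is also
\(\prod_{k=1}^{K-1}d_k(\bd)^2\), and \(d_k(\bd)\le(\gamma/k)^k\). Thus
\[
 \sum_{i=1}^K(2i-1)\log\frac{2i-1}{K^2}\le\sum_{k=1}^{K-1}2k\log\frac\gamma k.
\]
Since \(\int_0^12x\log x\,dx=-\frac12\), this reads
\[
 K^2\Bigl(\log\frac2K-\frac12\Bigr)\le K^2\Bigl(\log\frac\gamma K+\frac12\Bigr)+o(K^2),
\]
and so \(\gamma\ge2/e\). Finally, \eqref{eq:legendre} and Stirling's formula give
\(k(d_k^{\mathrm c})^{1/k}\to e/4\), from which the limit of \(\Gamma_\nu^{1/\nu}\) follows.
\end{proof}

\subsection{A double-integrator example}

Let
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
 B=\begin{pmatrix}0\\1\end{pmatrix},\qquad M=3,
\]
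and consider the transfer from the origin to \((1,0)^\top\). \citet{Fernandez2026} solves
this problem for a derivator \(g\) with a unit atom between two continuous phases of unit
mass. Its only gap is \((1,2)\), while those of \(g_*\) and \(g^*\) are \((2,3)\) and
\((0,1)\). Formula \eqref{eq:kernel} gives
\[
 W_{g_*}=\begin{pmatrix}20/3&4\\4&3\end{pmatrix},\qquad
 W_g=\begin{pmatrix}23/3&4\\4&3\end{pmatrix},\qquad
 W_{g^*}=\begin{pmatrix}26/3&4\\4&3\end{pmatrix}.
\]
Here \(\cI(g)=1\) and \(W_{g^*}-W_g=ABB^\top A^\top\), so \eqref{eq:stability} is an
equality. The three minimum energies are \(3/4\), \(3/7\) and \(3/10\). In ordinary time the
energy is \(4/9\). The same atom can thus raise or lower the cost, according to its
position.

For any derivator of mass \(M\), the energy of this transfer is \(1/(M^3d_1^2)\), where
\(d_1\) refers to the pattern rescaled to mass one. By Theorem~\ref{thm:mixed}, the unique
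best pattern of mass \(3\) is a continuous phase followed by one atom of mass
\(3(\sqrt5-1)/2\). Its energy is
\[
 \frac{2(3+\sqrt5)}{45}=0.2327\ldots
\]

\section{Conclusions}\label{sec:conclusions}

For linear Stieltjes systems with constant coefficients, the design of a derivator splits
into a choice of order and a choice of masses. The order can be settled without knowing the
system, the endpoints or the convex cost of the control: the continuous phase comes first
and the atoms follow by increasing size. The best masses depend on the system and the
criterion, and on an open set of systems infinitely many are needed. For the worst-case
energy at small mass, they depend asymptotically on the system only through an extremal
problem labelled by the controllability index. When this index is at least two, every
solution of that problem mixes continuous and atomic time, and the saving over ordinary
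time grows exponentially with the index.

Several points are not settled here. We do not know the exact value of \(\gamma\). For
\(\nu\ge3\), we do not know whether the limiting profile is unique or how many atoms it has.
We have also not shown that alternatives (i) and (iii) of Theorem~\ref{thm:accumulation}
occur. Time-dependent coefficients will need a different approach, since the exchange
argument uses the commutativity of the jump factors.

\end{document}
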